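\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Sharp Asymptotics of Optimal Designs for Kriging and Kernel Quadrature in Every Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We extend the Sacks--Ylvisaker theory of asymptotically optimal designs from the interval to Lipschitz domains of any dimension. The kernels covered include every Mat\'ern kernel. For kriging, integration and worst case recovery, we prove that the smallest error attainable with $n$ points is asymptotic to a constant times an explicit norm of the weight function times a power of $n$. The constant depends on neither the domain nor the weight. We also find the limiting density of all asymptotically optimal designs. No structure is imposed on the designs or the estimators. Finally, we show that for very smooth Mat\'ern kernels no lattice is asymptotically optimal for kriging, not even the hexagonal lattice in the plane.
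\end{abstract}

\begin{IEEEkeywords}
Optimal Design, Kriging, Power Function, Facility Location, Kernel Quadrature.
\end{IEEEkeywords}

\section{Introduction}
The accuracy of a kernel method depends on where its data are collected. If some regions matter more than others, then they should receive more points, and we would like to know how many more. On an interval, the theory begun by Sacks and Ylvisaker \cite{sy} answers this for processes resembling Brownian motion and its integrals. It gives the optimal density of points and the optimal error up to a factor $1+o(1)$. For the Mat\'ern kernels in two or more dimensions, the order of the optimal error is known. To our knowledge, it has remained open whether the rescaled error converges, and whether optimal designs have a limiting density.

We take our approach from Foggo and Yu \cite{fy}. They analyze facility location and transductive experimental design (TED) \cite{ted} by one recipe: choose a simple test estimator, bound its error at each point, and integrate. The integrand is the distance to the design in the first case and the power function of the kernel in the second. For facility location the questions above are settled by Zador's theorem, whose proof rests on the fact that the distance to a design is a local quantity. The power function depends on the whole design. We show that it becomes local once a small fraction of auxiliary points is added, using polynomial test estimators to control the regions that are left over.

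This has three consequences. First, for a Mat\'ern kernel of smoothness $\nu$ and a data density $\rho$ on $\Omega\subset\R^d$, the least integrated kriging variance of $n$ points is
\[
(C+o(1))\Big(\int_\Omega\rho^{\frac{d}{d+2\nu}}\Big)^{\frac{d+2\nu}{d}}n^{-2\nu/d},
\]
and optimal designs have limiting density proportional to $\rho^{d/(d+2\nu)}$. Secondly, the same proof gives the corresponding laws for integration and for the sampling numbers of Hilbert Sobolev spaces. Both statements are part of Theorem \ref{thm:main}.

Finally, we can bound the constant well enough to compare it with lattices. Theorem \ref{thm:lattice} shows that in each dimension $d\ge2$, every lattice loses a factor growing exponentially in $\nu$. Here kriging differs from facility location, for which the hexagonal lattice is asymptotically optimal in the plane.

\section{Related Work}
Earlier results fall into two groups. The first obtains sharp constants in special situations. These include integration and approximation on an interval \cite{sy,sc,mg}, where the error essentially splits over the gaps between neighboring points. Reference \cite{ritter} surveys this theory. In higher dimensions, sharp results restrict the design to a family such as lattices \cite{pm,kah}, among which the hexagonal one is a standard recommendation for kriging \cite{yfb}. Stein \cite{stein95} treated planar integration with designs that are locally lattices, and conjectured that the best of them are asymptotically optimal among all rules.

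The second group allows all designs but loses constant factors. Optimal orders are found in \cite{was,nt}. Krieg and Sonnleitner \cite{ks} showed that Sobolev sampling errors on convex domains are comparable to powers of norms of the distance to the design. This links the problem to facility location up to constants. Recent comparisons between sampling numbers and widths \cite{ku,nu} also involve constant factors or oversampling, so they determine neither a limit nor a density. Novak \cite{novak} studied the question of when asymptotic constants are independent of the shape of the domain. Theorem \ref{thm:main} answers it for function values in Hilbert Sobolev spaces.

Several of our tools are borrowed. Tiling a cube and then allocating points by H\"older's inequality is the classical proof of Zador's theorem, which also uses auxiliary points \cite{bw,gl}. That scheme has been applied to compliance problems \cite{bsv} and to short range energies \cite{hsv}. Our cutoff estimate is a version of IMS localization \cite{cfks}, and our grid estimate is a standard bound for functions with many zeros \cite{nww}. The step that we add is Lemma \ref{lem:local}. It is related to the screening effect \cite{stein02}, but it holds uniformly over all designs containing the auxiliary points.

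\section{Notation}
Throughout, $\Omega\subset\R^d$ is a bounded Lipschitz domain, $s>d/2$ is real, and $\nu=s-d/2$. Functions are real valued. We write $|Q|$ for volume, $\#S$ for cardinality, and $v_d$ for the volume of the unit ball. Cubes are parallel to the axes. A Jordan set is a bounded set whose boundary has volume zero. The letter $C$ denotes constants that may change from line to line.

We use $\hat f(\xi)=\int f(x)e^{-2\pi i x\cdot\xi}dx$. Fix a continuous, even function $a$ on $\R^d$ which is homogeneous of degree $2s$ and positive away from the origin. The main case is $a(\xi)=|\xi|^{2s}$. Let $D$ be the Fourier multiplier with symbol $m=\sqrt a$, and put
\[
[f]=\|Df\|_{L^2(\R^d)},\qquad f\in H^s(\R^d).
\]
This quantity is unchanged by translations and by the dilations $f\mapsto\ell^\nu f(\cdot/\ell)$. On functions supported in a fixed cube $Q$, it is equivalent to the $H^s$ norm. Indeed, $|\hat f|^2\le|Q|\,\|f\|_2^2$, so a small enough ball of frequencies carries at most half of $\|f\|_2^2$.

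Let $\HH$ be the space $H^s(\Omega)$ with an equivalent Hilbert norm, and let $k$ be its reproducing kernel. The unit ball of $\HH$ is equicontinuous, and each of its members has an extension $F\in H^s(\R^d)$ with $[F]\le C$. Functions with compact support in $\Omega$ are extended by zero. A \emph{design} is a finite set $S\subset\Omega$. A \emph{weight} is a bounded, almost everywhere continuous function $w$ on $\Omega$ with $\int|w|>0$.

\section{Design Losses}
\subsection{Measuring a Design}
The functions that a design fails to detect form the set
\[
B(S)=\{f\in\HH:\ \|f\|_\HH\le1,\ f|_S=0\}.
\]
The power function is $P_S(x)=\sup_{f\in B(S)}|f(x)|$. It satisfies
\begin{equation}\label{eq:schur}
P_S(x)^2=k(x,x)-K_{xS}K_{SS}^{-1}K_{Sx},
\end{equation}
where the matrices contain the values of $k$ at the indicated points. Thus $P_S^2$ is the kriging variance of a centered Gaussian field with covariance $k$.

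\begin{defn}\label{def:loss}
Let $1\le p\le\infty$. For a symmetric set $B$ of functions, choose $\Phi(B)$ and the exponents $\alpha,\theta$ from one row below.
\begin{center}\small
\begin{tabular}{@{}clcc@{}}
\toprule
&$\Phi(B)$&$\alpha$&$1/\theta$\\
\midrule
(A)&$\|\sup_{f\in B}|f|\,\|_p$&$\nu$&$1/p$\\[2pt]
(I)&$\sup_{f\in B}|\int f|$&$s$&$1/2$\\[2pt]
(W)&$\sup_{f\in B}\|f\|_p$&$s-d(\frac12-\frac1p)_+$&$(\frac1p-\frac12)_+$\\
\bottomrule
\end{tabular}
\end{center}
Set $\beta=\alpha/d$ and $1/\tau=\beta+1/\theta$. The loss of a design is $\LL(S)=\Phi(wB(S))$, and $\LL_n=\inf_{\#S\le n}\LL(S)$.
\end{defn}

In case (A) we have $\LL(S)=\|wP_S\|_p$. With $w=\rho^{1/p}$, its $p$th power is the population version of the noiseless TED objective when $p=2$, and of the objective $TED^{1/2}$ of \cite{fy} when $p=1$. In case (I), $\LL(S)$ is the worst case error of the best quadrature rule for $\int wf$ with nodes $S$. It is also the posterior standard deviation of this integral. In case (W), it is the least worst case error for recovering $f$ from $f|_S$, measured by $\|w\,\cdot\|_p$. These interpretations hold because $B(S)$ is the set of kernel interpolation errors over the unit ball.

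\subsection{Rules Shared by the Losses}
Each $\Phi$ is monotone under inclusion, positively homogeneous, translation invariant, and subadditive under sums of sets. We need two further rules.

Suppose that the sets $B_i$ consist of functions vanishing outside disjoint regions, and write
\[
\textstyle\bigoplus_iB_i=\{\sum_it_if_i:\ f_i\in B_i,\ \sum_it_i^2\le1\}.
\]
Then
\begin{equation}\label{eq:sum}
\textstyle\Phi(\bigoplus_iB_i)=\|(\Phi(B_i))_i\|_{\ell^\theta}.
\end{equation}
For (A) this follows by taking the supremum separately in each region. For (I) and (W) it follows by maximizing over $t$ with H\"older's inequality. A change of variables gives the second rule:
\begin{equation}\label{eq:scale}
\Phi(\{\ell^\nu f(\cdot/\ell):f\in B\})=\ell^{d/\tau}\Phi(B).
\end{equation}
These rules let us treat the three losses together.

\section{A Few Extra Points Make the Loss Local}
\subsection{Cutoffs and the Assumption on the Kernel}
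We first check that a smooth cutoff has little effect on $[f]$ when $\|f\|_2$ is small.

\begin{lem}\label{lem:comm}
Let $\chi\in C_c^\infty(\R^d)$ and $\chi_z=\chi(\cdot-z)$. For every $\eps>0$ there is a $C$ such that all $f\in H^s(\R^d)$ satisfy
\[
\sum_{z\in\Z^d}\|D(\chi_zf)-\chi_zDf\|_2^2\le\eps^2[f]^2+C\|f\|_2^2.
\]
\end{lem}
\begin{proof}
Put $u_\xi(\zeta)=(m(\xi)-m(\xi-\zeta))\hat f(\xi-\zeta)$. The Fourier transform of the $z$th function, evaluated at $\xi$, is
\[
\int e^{-2\pi iz\cdot\zeta}\hat\chi(\zeta)u_\xi(\zeta)\,d\zeta.
\]
These numbers are the Fourier coefficients of the periodization of $\hat\chi u_\xi$. By Parseval and Cauchy--Schwarz, their squared moduli sum to at most $C_\chi\int|\hat\chi||u_\xi|^2$, where $C_\chi=\sup_\zeta\sum_{j\in\Z^d}|\hat\chi(\zeta+j)|$. Integrating in $\xi$ bounds the left side of the lemma by $\int b|\hat f|^2$, with
\[
b(\eta)=C_\chi\int|\hat\chi(\zeta)|\,(m(\eta+\zeta)-m(\eta))^2d\zeta.
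\]
The function $b$ is locally bounded. For $|\eta|\ge1$, the ratio $m(\eta+\zeta)/m(\eta)$ is at most $C(1+|\zeta|)^s$. For fixed $\zeta$ it tends to $1$ as $|\eta|\to\infty$, by homogeneity and uniform continuity near the unit sphere. Dominated convergence gives $b/a\to0$ at infinity. Hence $b\le\eps^2a+C$.
\end{proof}

If $0\le\chi\le1$, the term $z=0$ yields
\begin{equation}\label{eq:one}
[\chi f]\le(1+\eps)[f]+C\|f\|_2.
\end{equation}
If $\chi$ is also supported in $(0,1)^d$, then $\sum_z\chi_z^2\le1$, so
\begin{equation}\label{eq:many}
\Big(\sum_z[\chi_zf]^2\Big)^{1/2}\le(1+\eps)[f]+C\|f\|_2.
\end{equation}
Lastly, suppose that $u_n,u_n'$ are bounded in $H^s$, tend to zero in $L^2$, and are supported in two fixed disjoint compact sets. Then
\begin{equation}\label{eq:orth}
\langle Du_n,Du_n'\rangle\to0.
\end{equation}
To see this, take $\chi$ equal to $1$ on the first set and $0$ on the second. The lemma shows that $Du_n-\chi Du_n$ and $\chi Du_n'$ both tend to zero in $L^2$.

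Our only assumption on the kernel is that its norm agrees with $[\,\cdot\,]$ at high frequencies, in the following sense.

\begin{defn}
The space $\HH$ has \emph{principal symbol} $a$ if every sequence $f_n$ tending weakly to zero in $\HH$ satisfies:
\begin{itemize}
\item[(K1)] $\limsup[\chi f_n]\le\limsup\|f_n\|_\HH$ for all $\chi\in C_c^\infty(\Omega)$ with $0\le\chi\le1$;
\item[(K2)] $\limsup\|f_n\|_\HH\le\limsup[f_n]$ if all $f_n$ are supported in one compact subset of $\Omega$.
\end{itemize}
\end{defn}

\begin{lem}\label{lem:examples}
The following spaces have principal symbol $a$.
\begin{enumerate}
\item The space on $\Omega$ with kernel $\int e^{2\pi i(x-y)\cdot\xi}g(\xi)d\xi$, where $g$ is continuous, even and positive, and $ag\to1$ at infinity.
\item For integer $s$, the Sobolev space with squared norm $\sum_{|j|\le s}\|\partial^jf\|_{L^2(\Omega)}^2$, where $a(\xi)=\sum_{|j|=s}(2\pi\xi)^{2j}$.
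\end{enumerate}
\end{lem}
\begin{proof}
In the second case, the derivatives of $f_n$ of order below $s$ tend to zero in $L^2(\Omega)$ by Rellich's theorem. Both conditions follow from this and the product rule.

In the first case, $\|f\|_\HH^2$ is the minimum of $\int|\hat F|^2/g$ over extensions $F$ of $f$. This is an equivalent norm on $H^s(\Omega)$. A weakly null sequence tends to zero uniformly on $\Omega$, and $1/g\le(1+\eps)a+C$. Extending by zero gives (K2).

For (K1), let $F_n$ be the minimal extensions. They tend weakly to zero, since minimal extension is a linear isometry. Split $F_n=F_n'+F_n''$ into frequencies $|\xi|\le M$ and $|\xi|>M$. Each derivative of $F_n'$ is uniformly bounded and tends to zero pointwise, so $[\chi F_n']\to0$. For large $M$ we have $[F_n'']\le(1+\eps)\|f_n\|_\HH$. Thus \eqref{eq:one} gives
\[
[\chi F_n'']\le\Big((1+\eps)^2+C\sup_{|\xi|>M}\sqrt{g(\xi)}\Big)\|f_n\|_\HH.
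\]
Let $n\to\infty$, then $M\to\infty$, and then $\eps\to0$.
\end{proof}

The Mat\'ern kernel of smoothness $\nu$ is, up to a constant factor, the case $g(\xi)=(\kappa^2+|\xi|^2)^{-s}$ with $\kappa>0$. From now on we assume that $\HH$ has principal symbol $a$.

\subsection{A Polynomial Test Estimator}
Let $U$ be either $\Omega$ or $\R^d$. For $R\subset U$, define
\[
G(R,h)=\{x\in U\cap h\Z^d:\ \operatorname{dist}(x,R)\le C_0h\},
\]
where $C_0$ is fixed in the next lemma. If $R$ is a Jordan set, then $\limsup_{h\to0}h^d\,\#G(R,h)\le|R|$.

\begin{lem}\label{lem:grid}
There are $C_0,C,h_0$, independent of $R$, with the following property. If $h\le h_0$ and $f\in H^s(\R^d)$ vanishes on $G(R,h)$, then
\[
\sum_T\sup_T|f|^2\le Ch^{2\nu}[f]^2.
\]
The sum runs over the cubes $T=h(z+[0,1)^d)$, $z\in\Z^d$, that meet $R$.
\end{lem}
\begin{proof}
Take $x\in T\cap R$. By the interior cone condition, for suitable $C_0,h_0$, the set $U\cap h\Z^d$ contains a block $y+h\{0,\dots,\lceil s\rceil\}^d$ within distance $C_0h$ of $x$. Let $O_T$ be a ball centered at $y$ which contains $T$ and the block, with radius a fixed multiple of $h$. We claim that
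\[
\sup_{O_T}|f|\le Ch^\nu|f|_{s,O_T},
\]
where $|\cdot|_{s,O_T}$ is the Sobolev--Slobodeckij seminorm of order $s$.

By scaling and translation, we may take $h=1$ and $y=0$. The Bramble--Hilbert lemma \cite{ds} provides a polynomial $q$ of degree less than $s$ with $\|f-q\|_{H^s(O_T)}\le C|f|_{s,O_T}$. The Sobolev embedding gives the same bound for $\sup_{O_T}|f-q|$, and hence for $|q|$ on the block. The values on the block determine $q$, so the bound holds for $|q|$ on all of $O_T$. This proves the claim.

The balls have bounded overlap. Therefore $\sum_T|f|_{s,O_T}^2\le C|f|_{s,\R^d}^2\le C[f]^2$.
\end{proof}

Suppose that $R$ lies in a cube of side $L\ge h$ and that $|u|\le1_R$. Let $B$ be a symmetric set of functions as in the lemma, with $[f]\le1$. Then $uB\subset C\bigoplus_T\{f:|f|\le h^\nu1_T\}$. Each summand has $\Phi=h^{d/\tau}$, and there are at most $C(L/h)^d$ of them. Rule \eqref{eq:sum} gives
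\begin{equation}\label{eq:grid}
\Phi(uB)\le CL^{d/\theta}h^\alpha.
\end{equation}

\subsection{Splitting the Loss over Cubes}
For a closed cube $Q$, let
\[
B_Q(S)=\{f\in H^s(\R^d):\ [f]\le1,\ f=0\text{ on }S\cup Q^c\}.
\]
This set depends only on the points of $S$ in the interior of $Q$.

\begin{lem}\label{lem:local}
Let $E$ be a Jordan set and $\eps>0$. There are finitely many disjoint closed cubes $Q_i\subset\Omega$, each contained in $E$ or in its complement, numbers $w_i$, and designs $G_n$ such that:
\begin{enumerate}
\item $\bar w=\sum_iw_i1_{Q_i}$ satisfies $\int_\Omega\big||w|^\tau-|\bar w|^\tau\big|\le\eps$;
\item $\#G_n\le\eps n$ for large $n$, and $\sup_{x\in\Omega}\operatorname{dist}(x,G_n)\to0$;
\item uniformly over designs $S\supset G_n$, as $n\to\infty$,
\[
|\LL(S)-\Psi(S)|\le o(1)\Psi(S)+\eps n^{-\beta},
\]
where $\Psi(S)=\big\|\big(|w_i|\Phi(B_{Q_i}(S))\big)_i\big\|_{\ell^\theta}$.
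\end{enumerate}
\end{lem}
\begin{proof}
Let $\delta>0$ be small. Take a fine grid and keep the cubes that lie in $\Omega$, avoid $\partial E$, and on which $w$ oscillates by at most $\delta$. Shrink them slightly to obtain the $Q_i$, and let $w_i$ be a value of $w$ on $Q_i$. Choose smooth cutoffs $0\le\chi_i\le1$, supported in the interior of $Q_i$ and equal to $1$ on a smaller cube $Q_i'$. Since $w$ is continuous almost everywhere, we can arrange that $R=\Omega\setminus\bigcup_iQ_i'$ has volume at most $\delta$. The first assertion then holds for small $\delta$.

Put $\tilde w=\sum_iw_i\chi_i$. Both $u=w-\bar w$ and $u=w-\tilde w$ are bounded by $\delta$ off $R$ and by $2\sup|w|$ on $R$. With $U=\Omega$, set $G_n=G(\Omega,h_1)\cup G(R,h_2)$, where
\[
h_1^d=\frac{3|\Omega|}{\eps n},\qquad h_2^d=\frac{3\delta}{\eps n}.
\]
This gives the second assertion. Apply \eqref{eq:grid} to extensions of the members of $B(G_n)$, once off $R$ and once on $R$. For both choices of $u$ and all large $n$,
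\begin{equation}\label{eq:rest}
\Phi(uB(G_n))\le C\delta h_1^\alpha+Ch_2^\alpha\le\eps n^{-\beta}.
\end{equation}
The last step holds for small $\delta$, because $C$ does not depend on $\delta$. We now fix such a $\delta$.

Every sequence $f_n\in B(G_n)$ tends to zero uniformly, by equicontinuity, and hence weakly in $\HH$. By \eqref{eq:orth} and (K1),
\[
\sum_i[\chi_if_n]^2=\Big[\sum_i\chi_if_n\Big]^2+o(1)\le1+o(1).
\]
The sequence was arbitrary, so this is uniform over $B(G_n)$. Consequently, for all $S\supset G_n$,
\begin{equation}\label{eq:up}
\textstyle\tilde wB(S)\subset(1+o(1))\bigoplus_iw_iB_{Q_i}(S).
\end{equation}

Conversely, take any sequence $f_n\in\bigoplus_iB_{Q_i}(G_n)$. Its components are bounded in $H^s(\R^d)$ and again tend to zero uniformly. Thus \eqref{eq:orth} gives $[f_n]\le1+o(1)$, and (K2) gives $\|f_n\|_\HH\le1+o(1)$. This is uniform for the same reason, so for all $S\supset G_n$,
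\begin{equation}\label{eq:down}
\textstyle\bigoplus_iw_iB_{Q_i}(S)\subset(1+o(1))\,\bar wB(S).
\end{equation}

By subadditivity and \eqref{eq:rest}, both $\Phi(\tilde wB(S))$ and $\Phi(\bar wB(S))$ are within $\eps n^{-\beta}$ of $\LL(S)$. Applying $\Phi$ to \eqref{eq:up} and \eqref{eq:down} and using \eqref{eq:sum} proves the third assertion.
\end{proof}

\section{Optimal Designs Obey a Facility Location Law}
\subsection{The Problem on a Cube}
Define
\[
\varphi(N)=\inf_{\#S\le N}\Phi(B_{[0,1]^d}(S)),
\]
where $S$ ranges over subsets of $(0,1)^d$. By \eqref{eq:scale}, the corresponding infimum for a cube $Q$ is $|Q|^{1/\tau}\varphi(N)$.

\begin{lem}\label{lem:cube}
The limit $c=\lim_{N\to\infty}N^\beta\varphi(N)$ exists, and $0<c<\infty$.
\end{lem}
\begin{proof}
Let $c$ be the lower limit. It is finite by \eqref{eq:grid}. To show that it is positive, take a nonzero $\psi\ge0$ in $C_c^\infty((0,1)^d)$. The periodization of $a|\hat\psi|^2$ is bounded, so $[\sum_zt_z\psi(\cdot-z)]^2\le C\sum_zt_z^2$. Let $L=\lceil(2N)^{1/d}\rceil$. Any $N$ points miss at least $N$ of the open unit cells of $[0,L]^d$. Placing a copy of $\psi$ in each and using \eqref{eq:sum} gives $L^{d/\tau}\varphi(N)\ge N^{1/\theta}/C$. Hence $c>0$.

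To bound the upper limit, we repeat a good design periodically. Fix $0<\delta<1$. Let $R\subset[0,1]^d$ be the complement of a concentric cube of volume $1-\delta$. Choose $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$ and $\chi=1$ on that cube. Let $N\to\infty$ along a sequence for which there are sets $S_N$ of at most $N$ points with
\[
\Phi(B_{[0,1]^d}(S_N))=(c+o(1))N^{-\beta}.
\]
Put $1/h_1=\lfloor N^{1/(2d)}\rfloor$ and $1/h_2=\lceil(N/\sqrt\delta)^{1/d}\rceil$. With $U=\R^d$, define
\[
X=(S_N+\Z^d)\cup h_1\Z^d\cup G(R+\Z^d,h_2).
\]
This set is periodic, with $M\le(1+\sqrt\delta+o(1))N$ points per unit cell.

Let $L\ge1$ be any integer and $f\in B_{[0,L]^d}(X)$. Since $f$ vanishes on $h_1\Z^d$, Lemma \ref{lem:grid} gives $\|f\|_2\le Ch_1^s$. By \eqref{eq:many},
\[
\sum_z[\chi_zf]^2\le1+o(1),
\]
uniformly in $L$ and $f$. So $\sum_z\chi_zf$ lies in $1+o(1)$ times the $\bigoplus$-sum of $L^d$ translates of $B_{[0,1]^d}(S_N)$. The remainder $(1-\sum_z\chi_z)f$ vanishes outside $(R+\Z^d)\cap[0,L]^d$, and \eqref{eq:grid} applies to it with $h=h_2$. Together these give
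\[
\Phi(B_{[0,L]^d}(X))\le L^{d/\theta}N^{-\beta}\big(c+C\delta^{\beta/2}+o(1)\big),
\]
with $C$ independent of $\delta$, $N$ and $L$. The left side is at least $L^{d/\tau}\varphi(ML^d)$. Fix $N$ and let $L\to\infty$. Since $\varphi$ is nonincreasing and $(L+1)/L\to1$,
\[
\limsup_{n\to\infty}n^\beta\varphi(n)\le(M/N)^\beta\big(c+C\delta^{\beta/2}+o(1)\big).
\]
Now let $N\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{General Domains and Weights}
It remains to distribute the points among the cubes of Lemma \ref{lem:local}. This leads to our main result.

\begin{thm}\label{thm:main}
Let $\HH$ have principal symbol $a$, let $w$ be a weight, and take any loss from Definition \ref{def:loss}. Then
\[
\lim_{n\to\infty}n^{\alpha/d}\LL_n=c\Big(\int_\Omega|w|^\tau\Big)^{1/\tau}.
\]
Here $c\in(0,\infty)$ is the constant of Lemma \ref{lem:cube}, which depends only on $d$, $a$ and $\Phi$. Moreover, if $\#S_n\le n$ and $\LL(S_n)/\LL_n\to1$, then every Jordan set $E\subset\Omega$ satisfies
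\[
\frac{\#(S_n\cap E)}{n}\longrightarrow\frac{\int_E|w|^\tau}{\int_\Omega|w|^\tau}.
\]
\end{thm}
\begin{proof}
By homogeneity we may assume $\int_\Omega|w|^\tau=1$. Fix $E$ and put $y=\int_E|w|^\tau$. For $0<\eps<1$, apply Lemma \ref{lem:local}, and write $A_i=|w_i|^\tau|Q_i|$ and $A=\sum_iA_i$. Then $|A-1|\le\eps$.

For the upper bound, add to $G_n$ a nearly optimal set of at most $\lfloor(1-\eps)nA_i/A\rfloor$ points in each $Q_i$. The resulting design $S$ has at most $n$ points when $n$ is large. Lemma \ref{lem:cube} and the identity $1/\tau=\beta+1/\theta$ give
\[
\Psi(S)\le(c+o(1))\,A^{1/\tau}\big((1-\eps)n\big)^{-\beta}.
\]
Using Lemma \ref{lem:local} and letting $\eps\to0$, we get $\limsup n^\beta\LL_n\le c$.

For the lower bound, let $S_n$ be any designs with $\#S_n\le n$. Consider a subsequence along which $\#(S_n\cap E)/n\to t$ and $n^\beta\LL(S_n)\to\ell\in[0,\infty]$. Adding $G_n$ cannot increase the loss. Let $N_i$ be the number of points of $S_n\cup G_n$ in $Q_i$. Each $N_i$ tends to infinity because $G_n$ becomes dense. Thus the $i$th entry in $\Psi(S_n\cup G_n)$ is at least $(c-o(1))A_i^{1/\tau}N_i^{-\beta}$. For every set $I$ of indices, H\"older's inequality gives
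\[
\Big(\sum_{i\in I}A_i\Big)^{1/\tau}\le\big\|(A_i^{1/\tau}N_i^{-\beta})_{i\in I}\big\|_{\ell^\theta}\Big(\sum_{i\in I}N_i\Big)^\beta.
\]
The cubes inside $E$ contain at most $(t+\eps+o(1))n$ points, and the others contain at most $(1-t+\eps+o(1))n$. Apply the inequality to these two groups. Letting $n\to\infty$ and then $\eps\to0$, we obtain
\begin{equation}\label{eq:two}
\ell\ge c\,\Big\|\Big(\frac{y^{1/\tau}}{t^\beta},\ \frac{(1-y)^{1/\tau}}{(1-t)^\beta}\Big)\Big\|_{\ell^\theta},
\end{equation}
where a fraction with numerator zero is read as zero.

The norm in \eqref{eq:two} is at least $1$, with equality only if $t=y$. For $t\in\{0,1\}$ this is immediate. For $0<t<1$ and $\theta<\infty$, its $\theta$th power is
\[
t\Big(\frac yt\Big)^{1+\beta\theta}+(1-t)\Big(\frac{1-y}{1-t}\Big)^{1+\beta\theta},
\]
and the claim follows from strict convexity. For $\theta=\infty$ the norm is $\max\{y/t,(1-y)/(1-t)\}^\beta$, and the claim is again immediate.

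Hence $\ell\ge c$ along every such subsequence, which proves the first statement. If the designs are asymptotically optimal, then $\ell=c$, so $t=y$. This proves the second.
\end{proof}

With $w=1$, the limit depends on $\Omega$ only through its volume. For kriging, the theorem takes the following form.

\begin{cor}\label{cor:ted}
Let $\rho$ be a bounded, almost everywhere continuous probability density on $\Omega$, and let $1\le p<\infty$. Then
\[
n^{p\nu/d}\inf_{\#S\le n}\int_\Omega P_S^p\,\rho\ \longrightarrow\ c^p\Big(\int_\Omega\rho^{\frac d{d+p\nu}}\Big)^{\frac{d+p\nu}d}.
\]
Asymptotically optimal designs have limiting density proportional to $\rho^{d/(d+p\nu)}$.
\end{cor}

Apart from the value of the constant, this is Zador's law \cite{gl} for the facility location objective $\int\operatorname{dist}(x,S)^{p\nu}\rho(x)dx$. The limiting densities for $p=1$ and $p=2$ differ unless $\rho$ is almost everywhere constant on $\{\rho>0\}$. Outside that case, no sequence of designs is asymptotically optimal for both TED and $TED^{1/2}$.

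\section{Lattices Are Not Optimal for Smooth Kernels}
\subsection{Bounding the Constant}
In this section we take loss (A) with $p=2$ and $w=1$, and the Mat\'ern kernel with $g(\xi)=(\kappa^2+|\xi|^2)^{-s}$. Write
\[
r=2\nu/d,\qquad W=v_d^{1+r}/r.
\]
The next lemma combines two known results. One is Widom's theorem \cite{widom}, by which the eigenvalues of the integral operator of $k$ on the unit cube satisfy $\lambda_j\sim(j/v_d)^{-1-r}$. The other is the volume sampling bound of Guruswami and Sinop \cite{gs}, whose short proof we repeat in the continuous setting (see also \cite{bbc}).

\begin{lem}\label{lem:const}
We have $W\le c^2\le e(1+r)W$.
\end{lem}
\begin{proof}
By Theorem \ref{thm:main} we may work on the unit cube, where $\sum_{j>J}\lambda_j\sim WJ^{-r}$. No rank $n$ approximation of the field has integrated mean square error below $\sum_{j>n}\lambda_j$. This gives the lower bound.

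Let $\sigma_n$ be the $n$th elementary symmetric function of the eigenvalues. The integral of $\det K_{SS}$ over $n$-tuples of points is $n!\,\sigma_n$. By \eqref{eq:schur}, adding a point $x$ multiplies the determinant by $P_S(x)^2$. So if $S$ is drawn with density proportional to the determinant, then for $J\le n$,
\[
\mathbb E\int P_S^2=(n+1)\frac{\sigma_{n+1}}{\sigma_n}\le\frac{n+1}{n+1-J}\sum_{j>J}\lambda_j.
\]
The inequality holds because any $n+1$ distinct indices include at least $n+1-J$ that exceed $J$. Choosing $J=\lfloor nr/(1+r)\rfloor$ gives $c^2\le(1+r)(1+1/r)^rW$.
\end{proof}

\subsection{Comparison with Lattices}
Let $\Delta_d$ be the largest density of a lattice packing of equal balls. It is classical that $\Delta_2=\pi/\sqrt{12}$ and that $\Delta_d<1$ for $d\ge2$ \cite{cs}. The error of a lattice design is tied to the packing density of the dual lattice \cite{pm,kah}, and for bandlimited signals this obstruction can be avoided by other sampling patterns \cite{cm}. Lemma \ref{lem:const} lets us show that the same happens at finite smoothness.

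\begin{thm}\label{thm:lattice}
Let $d\ge2$, let $\Lambda\subset\R^d$ be any lattice, and let $S_h=\Omega\cap h\Lambda$. For the Mat\'ern kernel of smoothness $\nu$,
\begin{multline*}
\liminf_{h\to0}\frac{\int_\Omega P_{S_h}^2}{\inf_{\#S\le\#S_h}\int_\Omega P_S^2}\\
\ge\frac{\Delta_d^{-2\nu/d}}{e(1+2\nu/d)}\cdot\frac{\Gamma(d/2)\,\Gamma(\nu+1/2)}{\sqrt\pi\,\Gamma(\nu+d/2)}.
\end{multline*}
For fixed $d$, the right side grows exponentially in $\nu$. For $d=2$ it exceeds $1$ whenever $\nu\ge85$.
\end{thm}
\begin{proof}
Normalize $\Lambda$ to have covolume $1$, and let $V$ be the Voronoi cell of the dual lattice $\Lambda^*$. A linear predictor of the field at $x$ from its values on $S_h$ has mean square error
\[
\int|e^{2\pi ix\cdot\xi}-q(\xi)|^2g(\xi)\,d\xi,
\]
where $q$ is periodic under $\Lambda^*/h$. For $\xi\in V/h$ and $\gamma\in\Lambda^*/h$, write $g_\gamma=g(\xi+\gamma)$ and $\bar g=\sum_\gamma g_\gamma$. Folding the integral onto $V/h$ and minimizing over each value $q(\xi)$ gives
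\[
P_{S_h}(x)^2\ge\int_{V/h}\Big(\bar g-\frac1{\bar g}\Big|\sum_\gamma g_\gamma e^{2\pi ix\cdot\gamma}\Big|^2\Big)d\xi.
\]
The right side is nonnegative and periodic under $h\Lambda$. Since $g$ is radially decreasing, $g_0$ is the largest of the $g_\gamma$. The mean of the right side over a period is therefore
\[
\int_{V/h}\Big(\bar g-\frac{\sum_\gamma g_\gamma^2}{\bar g}\Big)\ge\int_{V/h}(\bar g-g_0)=\int_{\R^d\setminus(V/h)}g.
\]
The last integral is asymptotic to $h^{2\nu}I$, where $I=\int_{\R^d\setminus V}|\xi|^{-2s}d\xi$. The periods contained in $\Omega$ fill all but $o(1)$ of its volume. Hence the numerator in the theorem is at least $(1-o(1))|\Omega|h^{2\nu}I$. Since $\#S_h\sim|\Omega|h^{-d}$, Theorem \ref{thm:main} shows that the denominator is asymptotic to $c^2|\Omega|h^{2\nu}$. The lower limit is thus at least $I/c^2$.

Let $2\varrho$ be the length of a shortest nonzero vector of $\Lambda^*$, so that $v_d\varrho^d\le\Delta_d$. After a rotation, $V$ lies in the slab $|\xi_1|\le\varrho$. With $u$ uniform on the unit sphere, polar coordinates give
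\[
I\ge\frac{v_d}{r}\varrho^{-2\nu}\,\mathbb E|u_1|^{2\nu}\ge W\Delta_d^{-r}\,\mathbb E|u_1|^{2\nu}.
\]
This expectation equals the second factor in the statement. Lemma \ref{lem:const} now gives the asserted inequality. That factor decays only polynomially in $\nu$, which gives the exponential growth.

For $d=2$, log-convexity of $\Gamma$ gives $\Gamma(\nu+\frac12)/\Gamma(\nu+1)\ge(\nu+\frac12)^{-1/2}$. The logarithm of our bound is then at least
\[
0.0977\,\nu-1-\ln(1+\nu)-\tfrac12\ln\big(\pi(\nu+\tfrac12)\big).
\]
This exceeds $0.05$ at $\nu=85$ and increases from there.
\end{proof}

\subsection{Notes}
\subsubsection{A Caveat on the Constant}
We characterize $c$ by a problem on the unit cube and do not evaluate it in general. The same is true of Zador's theorem for facility location. For integrated kriging variance, Lemma \ref{lem:const} locates $c^2$ within a factor $e(1+2\nu/d)$, and Theorem \ref{thm:lattice} shows that optimizing over lattices cannot always produce it.

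\subsubsection{A Caveat on Lattices}
The threshold $85$ has not been optimized, and the hexagonal lattice may still be optimal for small $\nu$. Theorem \ref{thm:lattice} also does not cover integration. There, Theorem \ref{thm:main} gives the optimum over all rules up to the single number $c$, but it does not decide Stein's conjecture \cite{stein95}.

\section{Examples}
We first compare Theorem \ref{thm:main} with the classical case $d=s=1$ and $[f]=\|f'\|_2$. A gap of length $\ell$ contributes $\ell^2/6$ to the integrated variance and $\ell^3/12$ to the squared integration error. Equal gaps are best, so $c^2=1/6$ and $c^2=1/12$ respectively. The theorem gives the squared errors
\[
\frac1{6n}\Big(\int\sqrt\rho\Big)^2\quad\text{and}\quad\frac1{12n^2}\Big(\int|w|^{2/3}\Big)^3,
\]
in agreement with the one dimensional theory \cite{ritter}.

Next take the exponential kernel $e^{-|x-y|}$ in the plane, for which $\nu=1/2$. The least integrated variance is asymptotic to a constant times $(\int\rho^{2/3})^{3/2}n^{-1/2}$. Optimal TED designs have limiting density proportional to $\rho^{2/3}$, the same as for facility location with the ordinary distance. Optimal $TED^{1/2}$ designs have limiting density proportional to $\rho^{4/5}$.

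\section{Conclusion}
Adding a small fraction of auxiliary points makes the error of a kernel design split over disjoint cubes. From this we obtained the sharp asymptotic law and the limiting density of optimal designs for kriging, integration and worst case recovery, in every dimension and at every Mat\'ern smoothness. On large scales, optimal kriging designs are distributed like optimal facility locations. For very smooth kernels, however, they outperform every lattice.

\end{document}
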